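# The Oracle Complexity of Learned Momentum Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap predictor of gradient changes can stand in for the transport correction of methods such as STORM, but the existing guarantee for a learned predictor improves only the coefficient of the $\varepsilon^{-3}$ budget. We determine how much learning can save in smooth nonconvex optimization. Suppose an unknown member of a class of $n$ arbitrary predictors has error at most $\kappa$ per unit of displacement. We give the minimax number of oracle calls needed for an $\varepsilon$-stationary point, jointly in $n$, $\kappa$, the smoothness $L$, the gap $\Delta$, the gradient noise $\sigma$, and the correction noise. The bounds match up to a constant when $\log n$ is polynomially below the size at which learning stops helping, and up to one logarithm everywhere. An accurate predictor in a $k$-parameter family gives $\widetilde O(k\sigma^2/\varepsilon^2+\sqrt{kL\Delta}/\varepsilon)$ calls, the accuracy dependence of convex optimization, without any correction. The second term is necessary even with exact gradients and a class that contains an exact predictor.

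## 1 Introduction

Momentum methods carry an old gradient estimate to a new iterate by adding an estimate of the gradient change. Measuring that change on a common sample lowers the cost of an $\varepsilon$-stationary point from order $\varepsilon^{-4}$ to order $\varepsilon^{-3}$ (Fang et al., 2018; Cutkosky and Orabona, 2019). Chayti and Jaggi (2026) predict the change cheaply, measure it only at random iterations, and train the predictor online. In their analysis, skipping measurements saves at most about $10\%$ for STORM, and learning improves the coefficient of $\varepsilon^{-3}$. We ask whether a learned predictor can change the exponent, and what the learning must cost.

Let $\mathcal P$ be a known class of $n$ predictors, one of which has error at most $\kappa\|y-x\|$ on every displacement from $x$ to $y$. Let $\delta$ be the noise modulus of a correction. Define

$$
S=\frac{\sigma^2}{\varepsilon^2},\quad T_L=\frac{L\Delta}{\varepsilon^2},\quad T_\kappa=\frac{\kappa\Delta}{\varepsilon^2},\quad T_\delta=\frac{\Delta\delta}{\sigma\varepsilon},\quad \Lambda=\min\{\log(en),T_L\},
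$$

with $T_\delta=\infty$ when $\sigma=0$. The leading budgets of gradient descent, SGD, and STORM are $T_L$, $ST_L$, and $ST_\delta$. We show that the optimal budget is governed by

$$
\mathsf H=S+T_\kappa+S\min\{T_\kappa+\Lambda,\;T_\delta\}+\Gamma,
\qquad
\Gamma=\min\left\{n,\sqrt{\frac{\Lambda T_L}{\log(eT_L/\Lambda)}}\right\}. \tag{1}
$$

**Contributions.**

- **Audited transport.** Each predictor drives its own momentum buffer. The iterate follows a weighted geometric median of the buffers, and one random audit per block of steps updates the weights. The guarantee is dimension-free and depends on the average error of the best predictor along the trajectory (Lemma 1, Theorem 2).
- **Minimax complexity.** $O(\mathsf H)$ calls suffice, and every randomized algorithm needs $\Omega(\mathsf H/\lambda)$ calls. The explicit factor $\lambda$ is at most logarithmic, and it is bounded when $\Lambda$ is polynomially smaller than $\min\{T_L,T_\delta\}$ (Theorem 4).
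- **A polynomial cost of selection.** With exact gradients, one exact predictor reduces the budget to a single call. If it is hidden among $T_L^k$ candidates, with $1\le k\le\sqrt{T_L}$, the budget is $\Theta(\sqrt{kT_L})$ (Theorem 4, Proposition 5).
- **Convex rates for parametric families.** Every Lipschitz-parametrized family that contains an exact predictor admits the rate $\widetilde O(\varepsilon^{-2})$ under bounded variance, and $\widetilde O(\varepsilon^{-1})$ with exact gradients (Corollary 6).

These results count oracle calls. The method evaluates all $n$ predictors at each step, and Appendix D discusses this and the other limits of the model.

### 1.1 Related Work

**Known predictors.** Chayti and Karimireddy (2024) combine local steps on a known auxiliary function with momentum on the residual. With exact auxiliary gradients their budget is $O(S+T_\kappa+ST_\kappa)$, which corresponds to $n=1$ without corrections. Woodworth et al. (2023) also study a known proxy. Our buffers use the same principle. They are the zero-scale case of the residual scaling of Chayti and Jaggi (2026), whose fast rate needs a mean-prediction hypothesis that their regret bound does not supply.

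**Learned models.** Dong et al. (2021) use online learning to reach approximate local optima of a function from a known class. For a finite class their bound is $\widetilde O(\varepsilon^{-8}\log n)$, with exact function values and an exactly specified model. Jiang et al. (2025) learn Hessians online in deterministic problems. Dorn (2026) treats finite sums whose predictions fail on a few unknown components. The general idea of querying where a consensus model proposes a solution appears in Hegedüs (1995) and Goldberg and Roth (2016).

**Online aggregation.** Our weight update is the Prod rule (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), applied to the subgradients that certify a median. Random audits follow label-efficient prediction (Cesa-Bianchi et al., 2005). Appendix B uses weighted majority (Littlestone and Warmuth, 1994) with a lopsided threshold, as in apple tasting (Helmbold et al., 2000).

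**Lower bounds.** Carmon et al. (2020) and Arjevani et al. (2023) prove the lower bounds without predictors. The terms of (1) that do not involve $n$ are essentially theirs, and we use their chain structure and Bernoulli masking of the current link. Chewi et al. (2023) prove an $\Omega(\sqrt{T_L})$ bound in one dimension by hiding a narrow periodic rise. Our construction places many such searches in series, in a family of controlled size, so that they cannot be solved in parallel.

## 2 Audited Transport

We minimize $f:\mathbb R^d\to\mathbb R$ from $x_0=0$. All norms are Euclidean. A predictor is a measurable map $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, which need not be linear, continuous, or derived from a function. Write $\mathcal P=\{B^1,\dots,B^n\}$.

**Assumption 1 (Objective and gradients).** $f$ is $L$-smooth and $f(x_0)-\inf f\le\Delta$. For every $x$, $\mathbb E g(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

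**Assumption 2 (Corrections).** For some $\delta\in[0,\infty]$ and all $x\ne y$, the difference $g(y;\xi)-g(x;\xi)$ has variance at most $\delta^2\|y-x\|^2$.

**Assumption 3 (Predictor class).** For some unknown $B\in\mathcal P$ and all $x,y$,
$$\|B(x,y)-[\nabla f(y)-\nabla f(x)]\|\le\kappa\|y-x\|.$$

The value $\delta=\infty$ removes Assumption 2. The zero predictor satisfies Assumption 3 with $\kappa=L$.

**Buffers.** The method takes $T=NK$ steps of length at most $\eta$. Block $j\in\{0,\dots,N-1\}$ consists of the times $jK,\dots,jK+K-1$. It starts at $z_j=x_{jK}$ and has path length at most $\ell=K\eta$. Fix $\alpha\in(0,1]$. The reference $c_0$ averages $\lceil1/\alpha\rceil$ gradients at $x_0$, and every buffer starts at $b_0^i=c_0$. At the start of block $j\ge1$, the reference and buffers are refreshed in one of two modes:

$$
\begin{aligned}
&\text{plain:} && c_j=g(z_j;\xi_j), && b^i_{jK}\leftarrow(1-\alpha)b^i_{jK}+\alpha c_j;\\
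&\text{corrected:} && c_j=g(z_j;\xi_j)+(1-\alpha)\big(c_{j-1}-g(z_{j-1};\xi_j)\big), && b^i_{jK}\leftarrow c_j.
\end{aligned} \tag{2}
$$

**Directions.** Let $\Pi_t$ project onto the ball of radius $R$ about a center $\hat c_t$. Except in Appendix B, $\hat c_t=c_j$ throughout block $j$. Given positive weights $w^i$, choose

$$m_t\in\arg\min_m\sum_iw^i\|\Pi_tb_t^i-m\|. \tag{3}$$

The median $m_t$ lies in the ball. Its optimality condition provides vectors $v_t^i$ with

$$\|v_t^i\|\le1,\qquad\langle v_t^i,\Pi_tb_t^i-m_t\rangle=\|\Pi_tb_t^i-m_t\|,\qquad\sum_iw^iv_t^i=0. \tag{4}$$

**Audits.** After block $j$, draw a uniform time $t_j$ from the block and a fresh sample $\xi_j'$. The label is $y_j=g(x_{t_j};\xi'_j)$ in plain mode and $y_j=c_j+g(x_{t_j};\xi'_j)-g(z_j;\xi'_j)$ in corrected mode. Update

$$w^i\leftarrow w^i\left(1+\frac{\langle v_{t_j}^i,\Pi_{t_j}y_j-m_{t_j}\rangle}{8R}\right). \tag{5}$$

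Each factor lies in $[3/4,5/4]$. By (4), the sum of the weights is unchanged.

> **Algorithm 1: Audited momentum transport**
>
> **Input:** $\mathcal P$, $N$, $K$, $\eta$, $\alpha$, $R$, and a mode.
>
> Form $c_0$, and set $b_0^i=c_0$ and $w^i=1/n$.
>
> **For** $j=0,\dots,N-1$:
> 1. If $j\ge1$, refresh by (2).
> 2. For each $t$ in the block, compute $m_t$ by (3) and set $x_{t+1}=x_t-\eta m_t/\|m_t\|$, with $0/0=0$. Then set $b^i_{t+1}=b^i_t+B^i(x_t,x_{t+1})$ for all $i$.
> 3. Audit the block and update the weights by (5).
>
> **Return** $x_U$, with $U$ independent and uniform on $\{0,\dots,T-1\}$.

### 2.1 Oracle Accounting

One *call* specifies at most two points, draws a fresh sample, and returns $g(\cdot;\xi)$ at those points. Function values are not observed, and predictor evaluations are free. Algorithm 1 makes fewer than $2N+\lceil1/\alpha\rceil$ calls. Plain mode uses only single-point calls.

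Let $Q^\star$ be the smallest integer $Q$ with the following property. For every dimension and every class of at most $n$ predictors, some randomized algorithm makes at most $Q$ calls and returns $\hat x$ with $\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$ on every instance satisfying Assumptions 1–3. The algorithm may depend on the class and on all parameters.

## 3 Predictor-Dependent Convergence

The analysis compares the median with the best buffer, and then that buffer with the gradient. Write $\operatorname{avg}X_t=T^{-1}\sum_{t<T}\mathbb EX_t$. Let $\mathcal F_j$ contain everything generated before audit $j$.

**Lemma 1 (Median tracking).** For $t$ in block $j$, let the targets $\theta_t$, the centers $\hat c_t$, and the scalars $\omega_j,\iota_t\ge0$ be $\mathcal F_j$-measurable. Suppose

$$\|\theta_t-\hat c_t\|\le R/2+\omega_j+\iota_t,\qquad\mathbb E\omega_j^2\le\nu^2,$$
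$$\mathbb E[y_j\mid\mathcal F_j,t_j]=\theta_{t_j},\qquad\mathbb E\|y_j-\theta_{t_j}\|^2\le\nu^2.$$

Then, for every $i$,

$$\operatorname{avg}\|m_t-\theta_t\|\le4\operatorname{avg}\|b_t^i-\theta_t\|+\frac{16R\log n}{N}+\frac{6\nu^2}{R}+5\operatorname{avg}\iota_t. \tag{6}$$

*Proof.* Fix $i$ and let $1+\gamma_j$ be its factor in (5). Its weight starts at $1/n$ and never exceeds one, so $\sum_j\log(1+\gamma_j)\le\log n$.

Consider one audit and drop the indices. Put $a=\|\Pi\theta-m\|\le2R$. By (4) and nonexpansiveness of $\Pi$,

$$\langle v,\Pi\theta-m\rangle\ge a-2\|b-\theta\|,\qquad\|\Pi y-m\|^2\le4Ra+2\|y-\theta\|^2.$$

Since $\log(1+\gamma)\ge\gamma-\gamma^2$ for $|\gamma|\le1/4$,

$$8R\log(1+\gamma)\ge\frac a2-2\|b-\theta\|+\langle v,\Pi y-\Pi\theta\rangle-\frac{\|y-\theta\|^2}{4R}.$$

The inequality $(s-R/2)_+\le s^2/(2R)$ gives

$$\mathbb E\|\Pi\theta-\theta\|\le\frac{\nu^2}{2R}+\mathbb E\iota,\qquad\mathbb E\|\Pi y-y\|\le\frac{2\nu^2}{R}+\mathbb E\iota.$$

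Together with $\mathbb E\langle v,y-\theta\rangle=0$, these yield

$$8R\,\mathbb E\log(1+\gamma)\ge\tfrac12\mathbb Ea-2\mathbb E\|b-\theta\|-\frac{11\nu^2}{4R}-2\mathbb E\iota.$$

The audit time is uniform given $\mathcal F_j$, so each expectation on the right is a block average. Sum over $j$ and use $\|m-\theta\|\le a+\|\Pi\theta-\theta\|$. ∎

Define the average error of the best predictor along the trajectory by

$$\bar\kappa=\min_i\frac1{\eta T}\sum_{t=1}^{T-1}\mathbb E\big\|B^i(x_{t-1},x_t)-[\nabla f(x_t)-\nabla f(x_{t-1})]\big\|.$$

Assumption 3 implies $\bar\kappa\le\kappa$.

**Theorem 2 (Convergence of audited transport).** Under Assumptions 1 and 2, Algorithm 1 with $R\ge2L\ell$ satisfies

$$\mathbb E\|\nabla f(x_U)\|\le\frac{\Delta}{\ell N}+\frac{L\eta}2+\frac{32R\log n}N+
\begin{cases}
8\sigma\sqrt\alpha+\dfrac{8\bar\kappa\ell}\alpha+\dfrac{12\sigma^2}R&\text{(plain)},\\[3mm]
2\sigma\sqrt\alpha+\dfrac{2\delta\ell}{\sqrt\alpha}+8\bar\kappa\ell+\dfrac{12\delta^2\ell^2}R&\text{(corrected)}.
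\end{cases} \tag{7}$$

The quantity $\bar\kappa$ compares predictions with the true gradient change, so it contains no oracle variance. The other $n-1$ predictors may be arbitrarily bad.

**Proof outline.** Normalized descent bounds the average gradient norm by $\Delta/(\ell N)+L\eta/2$ plus twice the tracking error. Lemma 1 reduces the tracking error to that of the best buffer, which follows a linear recursion. Appendix A gives the details.

**Corollary 3 (Explicit budget).** Under Assumptions 1–3, put $\Lambda_n=\log(en)$ and choose

$$\ell=\frac\Delta{\varepsilon N},\qquad K=\left\lceil\frac{T_L}N\right\rceil,\qquad\eta=\frac{\ell}{K},\qquad\alpha=\frac1{1+S},\qquad R=\frac{\varepsilon N}{\Lambda_n}. \tag{8}$$

Suppose $N\ge\sqrt{2\Lambda_nT_L}$ and

$$N\ge\begin{cases}\max\{(1+S)T_\kappa,\;S\Lambda_n\}&\text{(plain)},\\ \max\{T_\kappa,\;\Lambda_n,\;\Delta\delta\sqrt{1+S}/\varepsilon^2\}&\text{(corrected)}.\end{cases} \tag{9}$$

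Then $\mathbb E\|\nabla f(x_U)\|\le62\varepsilon$, with at most $2N+S+2$ calls.

*Proof.* The first condition gives $R\ge2L\ell$. By (8) and (9), each term of (7) is at most $\varepsilon$ times its numerical coefficient. ∎

## 4 Minimax Oracle Complexity

Define

$$\Xi=\log(e+S+T_L),\qquad\lambda=\frac{\Xi}{\log\big(e+\min\{T_L,T_\delta\}/\Lambda\big)}\in[1,\Xi].$$

**Theorem 4 (Complexity of learned transport).** There are universal constants $c,C>0$ such that, for all $n\ge1$, $0\le\kappa\le L$, $\sigma\ge0$, $\delta\in[0,\infty]$, and $T_L\ge2$,

$$c\,\mathsf H/\lambda\le Q^\star\le C\,\mathsf H.$$

More precisely,

$$Q^\star\ge c\left[1+S+T_\kappa+S\min\{T_\kappa,T_\delta\}+\frac{S\min\{\Lambda,T_\delta\}}\lambda+\frac\Gamma{\sqrt\lambda}\right]. \tag{10}$$

The lower bound remains valid if a call also returns all derivatives of $g(\cdot;\xi)$ at its points, and hence all Hessian-vector products.

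Corollary 3 gives the upper bound with $\sqrt{\Lambda T_L}$ in place of $\Gamma$. Appendix B obtains $\Gamma$ by moving the center $\hat c_t$ and making extra calls where the predictors disagree. The lower bound rests on two families of instances.

**Proposition 5 (Small hard families).** There is a universal $C_0\ge1$ with the following property. Let $k\ge1$ and $M\ge M_0=2^{12}$ be integers, let $p\in(0,1]$, and put $D=\lceil k^2M/p\rceil$. For each row below there are $M^kD^{k-1}$ instances with unbiased oracles and the stated upper bounds on their parameters.

| Family | Gap | Smoothness | Noise level and modulus | $m$ |
|---|---|---|---|---|
| Walls ($p=1$) | $C_0k$ | $C_0M^2$ | $0$ | $\lfloor M/32\rfloor$ |
| Valleys | $C_0kM$ | $C_0$ | $C_0\sqrt{1/p-1}$ | $\lfloor\log_4(M/16)\rfloor$ |

On a uniformly random instance, an algorithm with at most $km/(64p)$ calls returns a point with gradient norm below $1/2$ with probability at most $1/4$. This holds even if calls return all derivatives.

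**Proof outline.** Each of $k$ links has a hidden cone and, inside it, one of $M$ possible gates. Reaching the gate reveals the next cone. In a valley, the slope tells on which side the gate lies, but only a fraction $p$ of the samples show it. A link then costs order $p^{-1}\log M$ calls. With walls, the slope is the same on both sides of the gate, so a link costs order $M$ calls.

A standard chain would multiply each wall function by the previous gate. The gradient of that product exposes the value of the wall function, and therefore the position of its gate. We instead leave the walls ungated, hide them inside the cones, and gate a separate term that does not depend on their position. Appendix C gives the construction.

**Interpretation.** Formula (1) offers two ways to handle gradient noise. Corrections cost $T_\delta$ accurate gradient estimates, each worth $S$ calls. Prediction costs $T_\kappa$ such estimates for drift and $\Lambda$ for learning. Up to the factor $\lambda$, no combination improves on the cheaper choice. The term $\Gamma$ remains in both cases. It pays for detecting short stretches on which almost all predictors are wrong and the objective rises.

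## 5 What Learning Can Save

### 5.1 When the Exponent Changes

Fix $\Delta,L,\sigma,\delta$, and let $\kappa\asymp\varepsilon^a$ and $\log n\asymp\varepsilon^{-b}$ with $a\ge0$ and $b>0$. Theorem 4 gives $Q^\star=\varepsilon^{-E+o(1)}$ with the following exponents.

| Oracle | No predictor | Exponent $E$ with a learned predictor |
|---|---|---|
| $\sigma>0$, $0<\delta<\infty$ | $3$ | $2+\min\{1,\max\{2-a,\,b\}\}$ |
| $\sigma>0$, $\delta=\infty$ | $4$ | $2+\min\{2,\max\{2-a,\,b\}\}$ |
| $\sigma=0$ | $2$ | $\min\{2,\max\{2-a,\,1+b/2\}\}$ |

The factor $\lambda$ stays bounded for $b<1$ in the first row and for $b<2$ in the others. In those ranges $Q^\star=\Theta(\mathsf H)$.

In the worst case over classes, learning lowers the STORM exponent if and only if $a>1$ and $b<1$. Plain mode then attains the optimal order and evaluates no correction. At fixed $\kappa>0$ the budget remains of order $\varepsilon^{-3}$, which agrees with the constant-factor gains of Chayti and Jaggi (2026).

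### 5.2 Parametric Predictors

**Corollary 6 (Convex rates).** Let $\{B_h:h\in[-1,1]^k\}$ satisfy
$$\|B_h(x,y)-B_{h'}(x,y)\|\le L_h\|h-h'\|_\infty\|y-x\|.$$
Suppose Assumptions 1 and 3 hold for this family and $T_L\ge1$. Put $\widetilde k=1+k\log(1+L_h\Delta/\varepsilon^2)$. Then

$$O\left((1+S)T_\kappa+\frac{\widetilde k\sigma^2}{\varepsilon^2}+\frac{\sqrt{\widetilde kL\Delta}}\varepsilon\right)$$

single-point calls suffice for $\mathbb E\|\nabla f(x_U)\|\le62\varepsilon$.

*Proof.* A grid with at most $(1+L_h\Delta/\varepsilon^2)^k$ points contains a predictor with error $\kappa+\varepsilon^2/\Delta$. This increases $T_\kappa$ by one. Apply Corollary 3 in plain mode. ∎

For $\kappa=0$ and fixed $k$, this matches the complexity $\widetilde\Theta(\sigma^2/\varepsilon^2+\sqrt{L\Delta}/\varepsilon)$ of convex objectives (Foster et al., 2019). The parameter need not be identifiable, and $B_h$ may be nonlinear in $h$. Diagonal predictors are the case $k=d$.

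## 6 Conclusion

A learned transport predictor can lower the exponent of nonconvex stochastic optimization from three to two. Its accuracy and the size of its class determine the gain through (1). Selecting the predictor has a statistical cost of order $S\log n$ and a separate search cost $\Gamma$, which persists without noise.

# Supplementary Material

## A Tracking and Convergence

This appendix proves Theorem 2. The normalized descent inequality (Cutkosky and Mehta, 2020) follows from smoothness and $\langle\nabla f,m/\|m\|\rangle\ge\|\nabla f\|-2\|m-\nabla f\|$. Summing it gives

$$\mathbb E\|\nabla f(x_U)\|\le\frac\Delta{\ell N}+\frac{L\eta}2+2\operatorname{avg}\|m_t-\nabla f(x_t)\|. \tag{11}$$

Fix an index $i$ attaining $\bar\kappa$, and let $\epsilon_s$ be its prediction error on the step from $x_{s-1}$ to $x_s$. At a block start, $b_t^i$ denotes the refreshed value. Write $o_j=c_j-\nabla f(z_j)$, so that $\mathbb E\|o_0\|^2\le\alpha\sigma^2$.

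### A.1 Plain Mode

Since $L\ell\le R/2$, Lemma 1 applies with $\theta_t=\nabla f(x_t)$, $\omega_j=\|o_j\|$, $\iota_t=0$, and $\nu=\sigma$. For $t$ in block $j$,

$$b_t^i-\theta_t=\mathcal M_j+\sum_{s=1}^t(1-\alpha)^{l(s,t)}\epsilon_s.$$

Here $l(s,t)$ counts the refreshes at times in $[s,t]$, $\mathcal M_0=o_0$, and $\mathcal M_j=(1-\alpha)\mathcal M_{j-1}+\alpha o_j$.

Each $o_j$ is conditionally centered and $(1-\alpha)^2+\alpha\le1$. Induction therefore gives $\mathbb E\|\mathcal M_j\|^2\le\alpha\sigma^2$. For fixed $s$, each value of $l(s,t)$ occurs at most $K$ times, so the coefficients of $\epsilon_s$ sum to at most $K/\alpha$. Hence

$$\operatorname{avg}\|b_t^i-\theta_t\|\le\sigma\sqrt\alpha+\bar\kappa\ell/\alpha.$$

Substitution in (6) and (11) proves the first case of (7).

### A.2 Corrected Mode

Take $\theta_t=\nabla f(x_t)+o_j$. The label is conditionally unbiased for this target with variance at most $\delta^2\ell^2$, and $\|\theta_t-c_j\|\le L\ell$. Lemma 1 applies with $\omega_j=\iota_t=0$ and $\nu=\delta\ell$. Moreover,

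$$b_t^i-\theta_t=\sum_{s=jK+1}^t\epsilon_s,\qquad\text{so}\qquad\operatorname{avg}\|b_t^i-\theta_t\|\le\bar\kappa\ell.$$

By (2), $o_j-(1-\alpha)o_{j-1}$ is $\alpha$ times a centered gradient plus $1-\alpha$ times a centered correction. Thus

$$\mathbb E\|o_j\|^2\le(1-\alpha)^2\,\mathbb E\|o_{j-1}\|^2+(\alpha\sigma+\delta\ell)^2.$$

Induction gives $\mathbb E\|o_j\|^2\le(\alpha\sigma+\delta\ell)^2/\alpha$. Use $\|m_t-\nabla f(x_t)\|\le\|m_t-\theta_t\|+\|o_j\|$ in (11) to obtain the second case. ∎

## B Proof of the Upper Bound in Theorem 4

Dividing $\varepsilon$ by a constant multiplies $\mathsf H$ by at most a constant. It therefore suffices to reach accuracy $O(\varepsilon)$ with probability $2/3$.

If $\log(en)>T_L$, then $\Lambda=\Gamma=T_L$. In that case we use only the zero predictor, and the result for $n=1$ and $\kappa=L$ gives $O(\mathsf H)$. We may thus assume $\Lambda=\log(en)$. The inequality $s\ge\log(es)$ gives $\Gamma\ge\Lambda$.

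Use plain mode if $S\le1$ or $T_\kappa+\Lambda\le T_\delta$, and corrected mode otherwise. Let $A$ be a sufficiently large universal constant. Let $N$ be the smallest integer satisfying (9) and $N\ge A\Gamma$, so that $N=O(\mathsf H)$. Use the parameters (8), and put $\beta=\Lambda/N\le1/A$ and $r=R/14$. With $\nu$ as in Appendix A,

$$\nu^2\le\varepsilon R=\beta R^2,\qquad\kappa\ell\le\varepsilon\le r.$$

The condition $R\ge2L\ell$ may now fail, so we choose the centers differently.

### B.1 Moving Centers and Tests

For $t$ in block $j$, define the true and predicted changes

$$G_t=\nabla f(x_t)-\nabla f(z_j),\qquad P_t^i=\sum_{s=jK+1}^tB^i(x_{s-1},x_s).$$

The predictor $i^\star$ of Assumption 3 satisfies $\|P_t^{i^\star}-G_t\|\le r$.

Before computing $m_t$, we select an index $l$ by one of the rules below. Let $\hat G_t$ be the projection of $P_t^l$ onto the ball of radius $L\ell$ about zero, and set $\hat c_t=c_j+\hat G_t$. Call step $t$ *wrong* if $\|P_t^l-G_t\|>7r$. Put $\iota_t=2L\ell$ on wrong steps and $\iota_t=0$ otherwise.

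Then $\|\hat G_t-G_t\|\le R/2+\iota_t$, so Lemma 1 applies with the targets and $\omega_j$ of Appendix A. The rest of that appendix is unchanged, and we obtain

$$\mathbb E\|\nabla f(x_U)\|\le62\varepsilon+10\operatorname{avg}\iota_t. \tag{12}$$

A *test* draws three independent unbiased estimates of $G_t$ and returns a member of the closest pair. Each estimate is a difference of two independent gradients in plain mode, and a correction in corrected mode. Its variance is at most $2\nu^2$.

If two estimates lie within $r/3$ of $G_t$, the result lies within $r$ of $G_t$. Call a test *bad* if its result is farther away. By Chebyshev's inequality, its conditional probability of being bad is at most $\pi=3(3528\beta)^2$.

### B.2 The Case $\Gamma=n$

Maintain a set of surviving predictors, initially all of them. While two survivors have predicted changes more than $4r$ apart, run a test and discard every survivor farther than $2r$ from its result. Then select any survivor, or stop if none remains.

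Each test discards a predictor, so there are at most $n$ tests. Since $\beta\le\log(en)/(An)$, we have $n\pi\le1/12$ for large $A$.

Consider the idealized run in which each bad result is replaced by $G_t$. In that run $i^\star$ survives, no step is wrong, and (12) holds with $\iota_t=0$. The actual run coincides with it with probability at least $11/12$. Markov's inequality concludes this case.

### B.3 The Case $\Gamma<n$

Maintain a second set of weights, initially all one. After every test, multiply by $\beta$ the weight of each $i$ whose $P_t^i$ is farther than $2r$ from the result.

At step $t$, look for an index $l$ such that the predicted changes within $4r$ of $P_t^l$ carry at least a $1-\beta$ share of the weight. Run *forced* tests until such an index exists, and select it. Then run one more test with probability $1/K$. Call this last test a *hit* if the step is wrong and the test is not bad.

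The weights change as follows.

- At a forced test, the unpenalized predictions are within $4r$ of each other, so they carry less than a $1-\beta$ share. The total weight is multiplied by at most $1-\beta(1-\beta)\le e^{-\beta/2}$.
- At a hit, every prediction within $4r$ of $P_t^l$ is penalized. The total weight is multiplied by at most $2\beta$.
- The predictor $i^\star$ is penalized only by bad tests.

Let $F$, $Y$, and $X$ count forced tests, hits, and bad tests. Comparing the weight of $i^\star$ with the total gives

$$\frac\beta2F+Y\log\frac1{2\beta}\le\log n+X\log\frac1\beta.$$

There are $N$ unforced tests in expectation, so $\mathbb EX\le\pi(\mathbb EF+N)$. For large $A$, $\pi\log(1/\beta)\le\beta/4$. Therefore

$$\frac\beta4\,\mathbb EF+\log\frac1{2\beta}\;\mathbb EY\le\frac54\Lambda. \tag{13}$$

To justify subtracting the term in $\mathbb EF$, stop after a fixed number of forced tests and pass to the limit by monotone convergence. In particular, $\mathbb EF\le5N$.

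A wrong step produces a hit with conditional probability at least $1/(2K)$. The expected fraction of wrong steps is thus at most $2\,\mathbb EY/N$.

Put $u=T_L/\Lambda\ge1$. Since $\log(eu)\le2\sqrt u$, we have $1/(2\beta)\ge(A/2)\sqrt{u/\log(eu)}\ge(eu)^{1/4}$. Using (13), $L\ell=\varepsilon T_L/N$, and $N\ge A\Gamma$,

$$\operatorname{avg}\iota_t\le\frac{5\varepsilon\Lambda T_L}{N^2\log(1/(2\beta))}\le\frac{20\varepsilon}{A^2}\le\varepsilon.$$

By (12), the expected gradient norm is at most $72\varepsilon$. The expected number of tests is at most $6N$. Stop the method if it attempts more than $72N$ tests. Two applications of Markov's inequality give accuracy $O(\varepsilon)$ with probability at least $5/6$, using $O(N+S)=O(\mathsf H)$ calls. ∎

## C Proof of the Lower Bound

### C.1 Hidden Cones

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\Psi(s)=\int_{-\infty}^s\psi(t-1)\,dt$. Then $0\le\Psi(s)\le(s-1)_+$, and $\Psi'=1$ on $[2,\infty)$.

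Let $\mathcal E$ be a set of $D$ unit vectors with pairwise inner products at most $1/8$. An orthonormal set suffices, and random sign vectors give one in dimension $O(\log D)$. With $\rho(y)=\sqrt{1+\|y\|^2}$, define for $e\in\mathcal E$

$$u_e(y)=\langle e,y\rangle-\tfrac34\rho(y),\qquad\tau_e=8\Psi(u_e)-\rho,\qquad\tau_e^+=8\Psi(u_e+9)-\rho,\qquad W_e=\tau_e-\tau_e^+.$$

**Lemma 7 (Cone properties).**

1. The sets $\{u_e\ge0\}$ are pairwise disjoint.
2. If $u_e\le1$, then $\tau_e=-\rho$. If $\tau_e\ge8$, then $u_e>2$ and $\nabla\tau_e=\nabla\tau_e^+$.
3. $-72\le W_e\le0$, and $u_e,\tau_e,W_e$ have universally bounded gradients and Hessians.
4. $\|\nabla\tau_e^+\|\ge1/2$ everywhere.

*Proof.* For $e\ne e'$ we have $\|e+e'\|\le3/2$, so $u_e+u_{e'}<0$. Parts 2 and 3 follow from the properties of $\Psi$ and from $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|_{\rm op}\le1$.

For part 4, put $s=\Psi'(u_e+9)$, so that $\nabla\tau_e^+=8se-(1+6s)\nabla\rho$. If $s=1$, the norm is at least one. If $s<1$, then $u_e<-7$. Since $u_e\ge-\frac74\rho$, this forces $\rho>4$. Hence $\|\nabla\rho\|^2>15/16$, while $u_e<0$ gives $\langle e,\nabla\rho\rangle<3/4$. The distance from $\nabla\rho$ to the ray $\mathbb R_+e$ is therefore at least $\sqrt{6/16}>1/2$, and $\|\nabla\tau_e^+\|$ is at least this distance. ∎

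### C.2 Gates and Objectives

Let $\chi(s)=\psi(12s-3)\psi(9-12s)$. It vanishes outside $[1/4,3/4]$, equals one on $[1/3,2/3]$, and is monotone on each side. Let $\vartheta(s)=\psi(3s-1)$ and $\Omega=\vartheta+72(2\vartheta-1)\chi$. Thus $\Omega=-72\chi$ for $s\le1/3$ and $\Omega=1+72\chi$ for $s\ge2/3$. For $a\in\{0,\dots,M-1\}$, define

$$
\begin{aligned}
&\text{valleys:}&&\chi_a(\tau)=\chi(\tau-8-a),&&\Omega_a(\tau)=2\int_{-\infty}^{\tau-8-a}\vartheta(s)\,ds;\\
&\text{walls:}&&\chi_a(\tau)=\sum_{i\ge8}\chi\big(M(\tau-i)-a\big),&&\Omega_a(\tau)=\sum_{i\ge8}\Omega\big(M(\tau-i)-a\big).
\end{aligned}
$$

The sums run over integers and are locally finite. The *gate* $I_a$ is the closed set of $\tau$ at which an argument of $\chi$ above lies in $[1/4,3/4]$. Distinct gates are disjoint, and $\chi_a$ and $\Omega_a$ vanish for $\tau\le8$.

Off the gate, $\Omega_a'$ is locally constant. It is zero for walls. For valleys it is $0$ to the left of the gate and $2$ to the right. Both families satisfy

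$$\chi_a(\tau)<1\ \text{ and }\ w\in[-72,0]\quad\Longrightarrow\quad|\Omega_a'(\tau)+\chi_a'(\tau)w-1|\ge1. \tag{14}$$

For walls, this holds because $\Omega_a'=-72|\chi_a'|$ wherever $\chi_a<1$. For valleys, either $\Omega_a'=0$ and $\chi_a'\ge0$, or $\Omega_a'=2$ and $\chi_a'\le0$.

An instance is specified by gate indices $a_1,\dots,a_k$ and directions $e_1,\dots,e_k\in\mathcal E$, with $e_1$ fixed. Write $x=(x^1,\dots,x^k)$. Let $u_j,\tau_j,\tau_j^+,W_j$ be the functions of direction $e_j$ evaluated at $x^j$, and put $W_{k+1}=0$. Define

$$f(x)=W_1+\sum_{j=1}^k(\phi_j-\tau_j),\qquad\phi_j=\Omega_{a_j}(\tau_j)+\chi_{a_j}(\tau_j)W_{j+1}. \tag{15}$$

**Gap.** At the origin $\tau_j=-1$, so $f(0)\le k$. For valleys, $\Omega_a(\tau)-\tau\ge-(8+M)$. For walls, the summands of $\Omega_a$ with $i\le\tau-1$ equal one, those with $i\ge\tau$ vanish, and the remaining one is at least $-72$. Hence $\Omega_a(\tau)-\tau\ge-81$. With $W_j\ge-72$, the gaps are $O(kM)$ and $O(k)$.

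**Smoothness.** Each summand of (15) involves at most two adjacent blocks. Its Hessian is $O(1)$ for valleys and $O(M^2)$ for walls. Summing even and odd indices separately gives the same bounds for $f$.

**Large gradients.** Suppose $\tau_k\notin I_{a_k}$, and let $j$ be the first index with $\chi_{a_j}(\tau_j)<1$. Then $W_j$ has coefficient one in (15). With $\mu=\Omega_{a_j}'(\tau_j)+\chi_{a_j}'(\tau_j)W_{j+1}$,

$$\nabla_{x^j}f=-\nabla\tau_j^++\mu\nabla\tau_j=(\mu-1)\nabla\tau_j^+.$$

The second equality holds because $\mu\ne0$ requires $\tau_j\ge8$. By (14) and Lemma 7,

$$\tau_k\notin I_{a_k}\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1/2. \tag{16}$$

**Oracle.** For $\xi\sim\operatorname{Bernoulli}(p)$, set

$$g(x;\xi)=\nabla f(x)+\Big(\frac\xi p-1\Big)V(x),\qquad V=\sum_{j=1}^k\Theta_j\nabla\phi_j,\qquad\Theta_j=1-\psi\Big(\sum_{i>j}\psi(u_i)\Big).$$

This oracle is unbiased, and it is exact when $p=1$.

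For valleys, fix $x$ and let $j$ be the last index with $\tau_j\ge8$. If there is none, $V$ vanishes near $x$. Otherwise, near $x$ we have $\phi_i=0$ for $i>j$ and $\Theta_i=0$ for $i<j$, so $V=\Theta_j\nabla\phi_j$.

The sum $Z=\sum_{i>j}\psi(u_i)$ is nonnegative and has a universally bounded block-diagonal Hessian. Hence $\|\nabla Z\|^2=O(Z)$. Since $\psi'(Z)=0$ for $Z\ge1$, the gradient of $\Theta_j$ is universally bounded. The same then holds for $V$ and its Jacobian. This proves the stated bounds on the noise level and modulus.

### C.3 Proof of Proposition 5

Draw all $a_j$ and $e_2,\dots,e_k$ independently and uniformly. Consider an algorithm with $Q\le km/(64p)$ calls, and append its output as one more call with $\xi=1$. A call is *informative* if $\xi=1$. Until the last paragraph, condition on the algorithm's random seed and on all samples.

**A simulated run.** The simulation has a state $j$, initially $1$. In state $j$ it answers with the field $g_j$ obtained from $g$ by replacing $\tau_i$ by $-\rho(x^i)$, and $\phi_i$ and $\psi(u_i)$ by zero, for every $i>j$. Thus

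$$g_j(x;\xi)=\bar g_j(x;\xi)+\frac\xi p\nabla\phi_j(x), \tag{17}$$

where $\bar g_j$ depends only on $\mathcal D_j=(e_1,\dots,e_j,a_1,\dots,a_{j-1})$.

The state increases by one after an informative call that contains a point with $\tau_j\in I_{a_j}$. The simulation ends if it reaches state $k+1$. By (17), an answer that does not increase the state is independent of $e_{j+1},\dots,e_k$. The history up to entry into state $j$ is determined by $\mathcal D_j$.

**Agreement with the true run.** A call in state $j$ is *lucky* if one of its points has $u_i\ge0$ for some $i>j$. At any other call, $g=g_j$ near both points, so all derivatives agree.

The points of a call made in a state below $i$, and the event that the state is below $i$, do not depend on $e_i$. By Lemma 7, a given point lies in $\{u_e\ge0\}$ for at most one $e$. A lucky call therefore occurs with probability at most $2(Q+1)k/D\le1/16$, where we used $Q+1\le kM/(32p)$.

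By (16), a successful output has $\tau_k\in I_{a_k}$, and hence $u_k>2$. Success thus requires a lucky call or a simulation that reaches state $k+1$.

**Time spent in a state.** Call state $j$ *short* if it is entered and then left after at most $m$ informative calls. Given $\mathcal D_j$, the index $a_j$ is uniform. By (17), uninformative answers do not depend on it.

For walls, informative answers that miss the gate do not depend on $a_j$ either. The first $m$ informative calls follow a fixed list and touch at most $2m\le M/16$ gates.

For valleys, an informative call that misses the gate has at most four possible answers, since each point lies to its left or right. The first $m$ informative calls form a tree with fewer than $4^m/3$ nodes. They touch at most $4^m\le M/16$ gates.

Each state is therefore short with probability at most $1/16$. With probability at least $7/8$, fewer than $k/2$ states are short. Reaching state $k+1$ then takes more than $km/2$ informative calls.

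**Counting informative calls.** By Markov's inequality, the $Q$ actual calls include more than $km/4$ informative ones with probability at most $1/16$. Since $m\ge4$, we have $km/4+1\le km/2$. The success probability is at most $1/16+1/8+1/16=1/4$. ∎

### C.4 Proof of (10)

Here $\gtrsim$ hides universal constants.

**The term $1+S$.** Take $f_\pm(x)=\frac L2x^2\pm2\varepsilon x$ on $\mathbb R$, with additive $\mathcal N(0,\sigma^2)$ gradient noise and the exact predictor $L(y-x)$. The gap is $2\varepsilon^2/L\le\Delta$, and the noise modulus is zero. The two sets of $\varepsilon$-stationary points are disjoint. Each call is equivalent to one observation from $\mathcal N(\pm2\varepsilon,\sigma^2)$. Hence $Q^\star\ge1$, and Pinsker's inequality gives $Q^\star\ge S/36$. We may therefore disregard any term below that is $O(1+S)$.

**Scaling.** Let $\Delta_0$ be the gap bound in Proposition 5, and put $s=\Delta/(4\varepsilon\Delta_0)$. Use the objective $4\varepsilon sf(x/s)$ and the oracle $4\varepsilon g(x/s;\xi)$. The gap is at most $\Delta$, and an $\varepsilon$-stationary point gives a point of the original instance with gradient norm at most $1/4$.

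Put $c_1=1/(16C_0^2)$. For valleys take $1/p=1+c_1S$, so that the noise level is at most $\sigma$ and the modulus is at most $\sigma/s$. Assumptions 1 and 2 then hold under the following conditions, with the stated number of necessary calls:

$$
\begin{aligned}
&\text{walls:}&&kM^2\le c_1T_L,&&Q\gtrsim kM;\\
&\text{valleys:}&&kM\le c_1\min\{T_L,T_\delta\},&&Q\gtrsim(1+S)\,k\log M.
\end{aligned} \tag{18}
$$

**The terms in $\kappa$.** With $T_\kappa$ in place of $T_L$, the instances are $\kappa$-smooth, so the zero predictor satisfies Assumption 3. Take $M=M_0$ and the largest feasible $k$. Walls give $Q^\star\gtrsim T_\kappa$, and valleys give $Q^\star\gtrsim S\min\{T_\kappa,T_\delta\}$. If no $k\ge1$ is feasible, the corresponding term is $O(1+S)$.

**Size of the class.** For the remaining terms, let $\mathcal P$ consist of the exact gradient differences of all instances in the family. Assumption 3 then holds with error zero. Under (18), $DM\le2T_L^2(1+S)\le e^{4\Xi}$. Put $A_1=M_0^2/c_1$. The class has at most $n$ members in each of two cases:

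- $k=1$ and $M\le n$;
- $1\le k\le\Lambda/(A_1\Xi)$, since then $(DM)^k\le e^{4\Lambda/A_1}\le e^{\Lambda-1}\le n$.

**The learning term.** Put $T'=\min\{T_L,T_\delta\}$ and $\Lambda'=\min\{\Lambda,T_\delta\}\le T'$. We may assume that $\Lambda'$ exceeds a large constant.

If $\Lambda'\ge A_1\Xi$, use valleys with $k=\lfloor\Lambda'/(A_1\Xi)\rfloor$ and $M=\lfloor c_1T'/k\rfloor$. Then $M\ge M_0T'/\Lambda'\ge e+T'/\Lambda$, and (18) gives

$$Q^\star\gtrsim\frac{S\Lambda'\log(e+T'/\Lambda)}\Xi=\frac{S\Lambda'}\lambda.$$

Otherwise, use $k=1$ and $M=\min\{n,\lfloor c_1T'\rfloor\}\ge M_0$. Then $\log M\gtrsim\min\{\Lambda',\log T'\}\gtrsim\Lambda'/\lambda$, because $\Lambda'/\lambda\le A_1\log(e+T')$. The same bound follows.

**The search term.** We may assume that $\Gamma$ exceeds a large constant, and hence so do $n$ and $T_L$. If $\Lambda\ge A_1\Xi$, use walls with $k=\lfloor\Lambda/(A_1\Xi)\rfloor$ and $M=\lfloor\sqrt{c_1T_L/k}\rfloor\ge M_0$. Otherwise, use $k=1$ and $M=\min\{n,\lfloor\sqrt{c_1T_L}\rfloor\}$. In both cases,

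$$Q^\star\gtrsim\min\left\{n,\sqrt{\Lambda T_L/\Xi}\right\}\gtrsim\Gamma/\sqrt\lambda,$$

since $\Xi=\lambda\log(e+T'/\Lambda)\le2\lambda\log(eT_L/\Lambda)$.

Averaging these bounds proves (10). The inequality $\min\{T_\kappa+\Lambda,T_\delta\}\le\min\{T_\kappa,T_\delta\}+\min\{\Lambda,T_\delta\}$ then gives $Q^\star\gtrsim\mathsf H/\lambda$. ∎

## D Additional Scope

With the parameters (8), Algorithm 1 takes at most $T_L+N$ steps. Each step evaluates $n$ predictors and computes one geometric median. For the grid of Corollary 6, this work is exponential in $k$. We do not provide a polynomial-time method for general parametric families.

The term $\Gamma$ relies on the absence of function values, as in the oracle model of Chayti and Jaggi (2026). A single function value can reveal on which side of a point a wall lies. The noisy hard oracles are vector fields satisfying Assumptions 1 and 2, and we do not claim that they are gradients of sample losses.

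The lower bound is a worst case over classes of a given size, so a particular class may be easier. The factor $\lambda$ can be logarithmic when $\Lambda$ is close to $\min\{T_L,T_\delta\}$, and we do not determine the exact order there.
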